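\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dT}{d_{\mathrm T}}
\newcommand{\teq}{\triangleq}

\title{A Square-Root Law for the Number of Overwrites Needed\\ to Erase an Arbitrary Secret from Independent Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent\textbf{SUMMARY}\quad
A device stores $n$ symbols that are correlated with a secret in an arbitrary way. A stochastic encoder knows the joint distribution but sees only the stored symbols. It must overwrite some of them so that the result is exactly independent of the secret. We determine the order of the average number of overwrites required by the hardest secret. Suppose that the symbols are independent and that the best fixed pattern overwrites $W\ge1$ of them on average. Suppose also that the secret has at most $K$ values, $K\ge2$, and that at most $L$ of them are compatible with any one stored sequence. Then the required number is $\min\{W,\sqrt{WL\log(eK/L)}\}$, up to universal constants. The same order holds for stationary, irreducible and aperiodic Markov sources, with constants depending on the chain. For uniform bits we prove two sharper results. First, some $K$-valued secret makes the all-zero pattern optimal if and only if $K\ge n+1$. Second, we find the minimum leakage of the hardest secret under a budget of $\Gamma$ overwrites, with the exact leading constant, whenever $K\le2^n$, $\limsup\Gamma/n<1/2$ and $K/(1+\Gamma^2/n)\to\infty$.

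\medskip
\noindent\textbf{Key words:} concentration of measure, information erasure, perfect privacy, square-root law, Yao--Yao partition
}

\section{Introduction}
A large stored record often reveals a small confidential fact, such as a diagnosis or the identity of its owner. The fact need not be written at any particular place. It may be spread over the whole record, and the record may determine it only statistically. Overwriting the record with a fixed pattern removes the fact, but it wears the device and destroys everything else. We would like to know how many overwrites are really needed.

Matsuta and Uyematsu \cite{MU} formulated this problem as follows. An encoder observes the stored sequence, but not the confidential information, and outputs a sequence that is independent or nearly independent of that information. For general sources they expressed the minimum cost as an infimum over sequences of random variables. They evaluated it when each stored symbol has its own confidential symbol and the pairs are independent and identically distributed. In that case the cost of exact independence is proportional to the blocklength $n$, and repeating a single symbol is optimal under a rank condition. The general expression does not show how large the cost is when the secret depends on the whole sequence.

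In this paper, we make no structural assumption on this dependence. We fix only the number $K$ of values of the secret and the number $L$ of values compatible with one stored sequence. For every source with independent symbols on which the best fixed pattern costs $W\ge1$, we show that the hardest such secret costs
\[
\Theta\Bigl(\min\Bigl\{W,\sqrt{WL\log(eK/L)}\Bigr\}\Bigr)
\]
overwrites, with universal constants. The upper bound holds with exactly zero leakage, and the lower bound holds even if a small leakage is allowed. For $n$ uniform bits and $K\le n$, the order is $\sqrt{n\log K}$ if the stored sequence determines the secret, and $\sqrt{nK}$ in general. Thus the number of bits of the secret governs the cost in the first case, and the number of its values governs it in the second. The direct part follows from an inequality that holds for every source, and we also apply this inequality to Markov sources.

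For uniform bits we go further. We show that $n+1$ is the least number of values for which a secret can make the all-zero pattern optimal. We also determine, to first order, the leakage that remains when the budget is far too small for complete erasure. A single formula covers leakages from slowly growing ones up to those linear in $n$. These are the scales between the strong (unnormalized) and the weak (normalized) independence criteria of \cite{MU}.

Several earlier studies are related to ours. Yamamoto \cite{Yam} studied the trade-off between distortion and secrecy for memoryless pairs. Amada and Yagi \cite{AY} evaluated the erasure cost of memoryless pairs under restrictions on the output distribution. Conditions for the existence of an informative output with zero leakage are given in \cite{BY,CMM}. Rassouli and G\"und\"uz \cite{RG} reduced the design of such an output to a linear program, and bounded the loss in mutual information by the logarithm of a rank. Mutual information is also the utility in \cite{RRG,Cho}. Such a bound confines the stored sequence to a short list. It gives no sublinear bound on the number of overwrites, because the members of the list may be far apart. The studies \cite{YLPE,MBYE} protect a state of a Markov source by withholding symbols instead of overwriting them (see Remark~\ref{rem:redact}).

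The closest results concern optimal transport. When the encoder knows the secret, erasure amounts to transporting the conditional distributions to a common one \cite{GBGL,LLR}. Marton's transportation inequality \cite{Mar86} then gives the bound $O(\sqrt{n\log K})$, so we do not regard this special case as new. When the encoder does not know the secret, transport formulations have been given for two-valued secrets \cite{DG,ZM}, and the extension to more values is left open in \cite{DG}. One could quantize the posterior distribution of the secret and erase the quantized value, but this leaves a residual leakage in general. We obtain exact independence by applying the partition theorem of Yao and Yao \cite{YY} to the Lagrange multipliers of the linear program. Alon et al.\ \cite{APPRS} used that theorem in a related way, to find large sets on which an inner product has constant sign. Our inequality is also similar in spirit to Gromov's waist inequality \cite{Gro}, which we do not use.

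Section~\ref{sec:cost} defines the costs and states the results on them. Section~\ref{sec:leak} does the same for the leakage. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} gives concluding comments.

\section{Minimum Cost to Erase an Arbitrary Secret}\label{sec:cost}
This section gives a general upper bound, the square-root law, and the threshold for the optimality of a repeated symbol.

\subsection{Problem Formulation}
We write $P_X$ for the distribution of a random variable (RV) $X$, $D(\cdot\|\cdot)$ for the relative entropy, and $|\cdot|$ for the Euclidean norm of a vector. We set $a^+\teq\max\{a,0\}$. All logarithms are natural.

Let $\cX$ be a finite set, and let $X^n$ be an RV on $\cX^n$ with distribution $P$. A \emph{secret} is an RV $Y$ on a finite set, specified by an arbitrary conditional distribution $P_{Y|X^n}$. An \emph{encoder} is a stochastic mapping from $\cX^n$ to $\cX^n$. It may depend on $P_{X^nY}$, and its output $\hat X^n$ satisfies the Markov chain $Y-X^n-\hat X^n$. The number of overwrites is the unnormalized Hamming distance $\dH(X^n,\hat X^n)$.

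\begin{defn}
For $\epsilon\ge0$, the minimum cost to erase $Y$ is
\[
C(Y,\epsilon)\teq\min\bigl\{\E[\dH(X^n,\hat X^n)]:\ Y-X^n-\hat X^n,\ I(Y;\hat X^n)\le\epsilon\bigr\}.
\]
\end{defn}

Apart from the normalization and the alphabet of the secret, this is the non-asymptotic minimum average cost of \cite{MU}. A fixed output leaks nothing, so $C(Y,0)\le W$, where
\[
W\teq\sum_{i=1}^n w_i,\qquad w_i\teq1-\max_{x\in\cX}P_{X_i}(x).
\]
By \emph{uniform bits} we mean that $X^n$ is uniform on $\{0,1\}^n$. In this case $W=n/2$.

\begin{defn}
Let $K\ge2$ and $1\le L\le K$ be integers. We call $Y$ a \emph{$(K,L)$-secret} if it takes at most $K$ values and $P_{Y|X^n}(\cdot|x^n)$ has at most $L$ nonzero entries whenever $P(x^n)>0$. The \emph{max--min cost} of the source is
\[
\Delta(K,L,\epsilon)\teq\sup\{C(Y,\epsilon):\ Y\text{ is a $(K,L)$-secret}\}.
\]
Throughout, we write $\ell\teq L\log(eK/L)$.
\end{defn}

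\begin{ex}
A label computed from the stored record by any deterministic classifier with $K$ classes is a $(K,1)$-secret. A diagnosis with $K$ possible values, for which the record is only evidence, is a $(K,K)$-secret.
\end{ex}

\begin{ex}\label{ex:sample}
For uniform bits, let $J$ be a uniformly chosen position, independent of $X^n$, and let $Y=(J,X_J)$. Zero leakage means that every $X_i$ is independent of $\hat X^n$, which is the sample privacy condition of \cite{RRG}. Hence $C(Y,0)=n/2$, although $Y$ consists of only $1+\log_2n$ bits.
\end{ex}

The general upper bound involves one quantity for the source and one for the secret. We call $f:\cX^n\to\mathbb R$ \emph{Lipschitz} if $|f(x^n)-f(z^n)|\le\dH(x^n,z^n)$ for all $x^n,z^n$.

\begin{defn}
For $\lambda>0$, let
\[
\Psi(\lambda)\teq\sup_{f\text{ Lipschitz}}\log\E\bigl[e^{\lambda(f(X^n)-\E[f(X^n)])}\bigr].
\]
\end{defn}

\begin{defn}
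For a function $S$ of $X^n$, let $d_s$ be the dimension of the affine hull of the vectors $P_{Y|X^n}(\cdot|x^n)$ with $P_{X^n|S}(x^n|s)>0$. Let
\[
\kappa(Y)\teq\min_S\{H(S)+\E[d_S]\}.
\]
\end{defn}

A constant $S$ gives $\kappa(Y)\le\operatorname{rank}P_{Y|X^n}-1\le K-1$. If $Y$ is a function of $X^n$, then $S=Y$ gives $\kappa(Y)\le H(Y)$. For a $(K,L)$-secret, let $S$ be the support of $P_{Y|X^n}(\cdot|X^n)$. It takes at most $\sum_{j=1}^L\binom Kj\le(eK/L)^L$ values, and $d_S\le L-1\le\ell$. Therefore
\begin{equation}\label{eq:kappa}
\kappa(Y)\le2\ell.
\end{equation}

\subsection{The Square-Root Law}
The first theorem makes no assumption on the source. The theorems of this section and the next are proved in Section~\ref{sec:proofs}.

\begin{thm}\label{thm:general}
For every source $X^n$ and every secret $Y$, there is an encoder such that $I(Y;\hat X^n)=0$, $P_{\hat X^n}=P_{X^n}$, and
\[
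\E[\dH(X^n,\hat X^n)]\le\inf_{\lambda>0}\frac{3\kappa(Y)+5\Psi(\lambda)}{\lambda}.
\]
If $X_1,\dots,X_n$ are independent, there is an encoder with the same two properties and
\begin{equation}\label{eq:seven}
\E[\dH(X^n,\hat X^n)]\le7\sqrt{W\kappa(Y)}.
\end{equation}
\end{thm}

Since $P_{\hat X^n}=P_{X^n}$, the output alone does not even show that an erasure took place. Our main result states that the order in \eqref{eq:seven} cannot be improved for any source with independent symbols and $W\ge1$.

\begin{thm}[Square-root law]\label{thm:main}
Let $X_1,\dots,X_n$ be independent, not necessarily identically distributed, with $W\ge1$. For all $K\ge2$, $1\le L\le K$ and $0\le\epsilon\le10^{-5}\min\{W,\log(eK/L)\}$,
\[
10^{-3}\min\bigl\{W,\sqrt{W\ell}\bigr\}\le\Delta(K,L,\epsilon)\le\Delta(K,L,0)\le\min\bigl\{W,10\sqrt{W\ell}\bigr\}.
\]
\end{thm}

The source enters only through $W$, and the size of $\cX$ plays no role. The next corollary, proved in the Appendix, treats sources with memory.

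\begin{cor}\label{cor:markov}
Let $X_1,X_2,\dots$ be a stationary, irreducible and aperiodic Markov chain on $\cX$, where $|\cX|\ge2$. There are $c_1,c_2>0$, depending only on the chain, such that for all $n\ge1$, $K\ge2$ and $1\le L\le K$,
\[
c_1\min\bigl\{n,\sqrt{n\ell}\bigr\}\le\Delta(K,L,0)\le c_2\min\bigl\{n,\sqrt{n\ell}\bigr\}.
\]
\end{cor}

\begin{rem}\label{rem:redact}
It matters that the encoder may write false symbols. For uniform bits, let $Y$ be binary, with $P_{Y|X^n}(1|x^n)$ equal to $1$ for the all-one sequence and to $1/2$ otherwise. Zero leakage forces the all-one sequence to keep its probability $2^{-n}$ given every output. An encoder that can only replace symbols by blanks must therefore blank every zero, at an average cost of at least $n/2$. By \eqref{eq:seven}, $5\sqrt n$ overwrites suffice.
\end{rem}

\subsection{Optimality of a Repeated Symbol}
For memoryless pairs, Matsuta and Uyematsu \cite{MU} proved that repeating one symbol is optimal at zero leakage if the rows of the per-letter matrix $P_{Y|X}$ are linearly independent. For $n$ bits, the confidential sequence then has at least $2^n$ values. The next theorem finds the least number of values at which a repeated symbol can be optimal, and the order of the saving below that number.

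\begin{thm}\label{thm:threshold}
For uniform bits and every $K\ge2$,
\[
\frac{(n+1-K)^+}{2304}\le\frac n2-\Delta(K,K,0)\le\frac{(n+1-K)^+}{2}.
\]
Moreover, there is a secret with at most $K$ values for which the all-zero pattern is an optimal encoder at zero leakage if and only if $K\ge n+1$.
\end{thm}

\section{Minimum Leakage for a Given Number of Overwrites}\label{sec:leak}
In this section the source consists of uniform bits. By \eqref{eq:seven}, a budget of $\Gamma$ overwrites erases every secret with $K\le1+\Gamma^2/(25n)$ values completely. We now ask how much of a larger secret remains.

\subsection{Problem Formulation}
\begin{defn}
For $\Gamma\ge0$, the \emph{max--min leakage} is
\[
\Lambda_n(K,\Gamma)\teq\sup_Y\min\bigl\{I(Y;\hat X^n):\ Y-X^n-\hat X^n,\ \E[\dH(X^n,\hat X^n)]\le\Gamma\bigr\},
\]
where the supremum is over all secrets with at most $K$ values.
\end{defn}

Let $h$ be the binary entropy function, let $h^{-1}$ be its inverse with values in $[0,1/2]$, and let $p*q\teq p(1-q)+q(1-p)$. For $\delta\in[0,1/2]$ and $r\in[0,\log2]$, put
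\[
\Phi(\delta,r)\teq\log2-h\bigl(\delta*h^{-1}(\log2-r)\bigr).
\]

\subsection{Asymptotic Formula}
\begin{thm}\label{thm:leak}
For uniform bits, suppose that $K_n\le2^n$, $\limsup_{n\to\infty}\Gamma_n/n<1/2$, and
\[
b_n\teq\log\frac{K_n}{1+\Gamma_n^2/n}\to\infty.
\]
Then
\[
\Lambda_n(K_n,\Gamma_n)=(1+o(1))\,n\,\Phi\Bigl(\frac{\Gamma_n}{n},\frac{b_n}{n}\Bigr).
\]
\end{thm}

The formula reflects an encoder with two stages. The first stage spends a vanishing fraction of the budget to erase a coarse version of the secret exactly. This reduces the bound on the leakage from $\log K_n$ to about $b_n$. The second stage spends the rest of the budget on independent bit flips. The theorem says that, for the hardest secret, no encoder does better to first order. Table~\ref{tab} lists three special cases. The last one corresponds to the weak independence criterion.

\begin{table}[ht]
\centering
\caption{Special cases of Theorem~\ref{thm:leak}, where $0<\gamma<1$ and $0<\delta<1/2$.}\label{tab}
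\smallskip
\begin{tabular}{|c|c|c|}
\hline
Number of values $K_n$ & Budget $\Gamma_n$ & Leading term of $\Lambda_n$\\
\hline
$\lfloor n^\alpha\rfloor$, \ $\alpha>(2\gamma-1)^+$ & $n^\gamma$ & $(\alpha-(2\gamma-1)^+)\log n$\\
\hline
$K_n/n\to\infty$, \ $\log K_n=o(n)$ & $\delta n$ & $(1-2\delta)^2\log(K_n/n)$\\
\hline
$\lfloor e^{nr}\rfloor$, \ $0<r\le\log2$ & $\delta n$ & $n\Phi(\delta,r)$\\
\hline
\end{tabular}
\end{table}

\section{Proofs of Theorems}\label{sec:proofs}
We first collect the lemmas, then construct the encoders, and finally construct the hard secrets. From now on, $x$ and $z$ denote whole sequences in $\cX^n$, and $\E_\mu$ denotes the expectation when $X^n$ has distribution $\mu$.

\subsection{Fundamental Lemmas}
We use the Yao--Yao theorem in the form proved by Lehec.

\begin{lem}[{\cite{YY}, \cite[Theorem 3 and Proposition 4]{Leh}}]\label{lem:yy}
Let $\pi$ be a Borel probability measure on $\mathbb R^d$ that vanishes on every hyperplane. There are a point $t\in\mathbb R^d$ and closed convex sets $\mathcal C_1,\dots,\mathcal C_{2^d}$, each of measure $2^{-d}$, such that every closed half-space containing $t$ contains some $\mathcal C_j$.
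\end{lem}

The next lemma is the key step. It bounds the cost of removing $d$ linear statistics exactly by the cost of reaching the farthest of $2^d$ large sets.

\begin{lem}\label{lem:key}
Let $\mu$ be a distribution on $\cX^n$, let $c:\cX^n\times\cX^n\to\mathbb R$, and let $v:\cX^n\to\mathbb R^d$ satisfy $\E_\mu[v]=0$, where $d\ge1$. There is a pair $(X^n,Z^n)$ on $\cX^n\times\cX^n$ with $X^n\sim\mu$, $\E[v(X^n)|Z^n]=0$, and
\[
\E[c(X^n,Z^n)]\le\max_{A_1,\dots,A_{2^d}}\E_\mu\Bigl[\max_j\min_{z\in A_j}c(X^n,z)\Bigr].
\]
The outer maximum is over subsets of $\cX^n$ with $P(A_j)\ge2^{-d}$ for every $j$.
\end{lem}

\begin{proof}
Consider minimizing $\sum_{x,z}\mu(x)Q(z|x)c(x,z)$ over stochastic matrices $Q$, subject to $\sum_x\mu(x)Q(z|x)v(x)=0$ for every $z$. A constant output is feasible. By linear programming duality, the minimum equals
\begin{equation}\label{eq:dual}
\sup_{\theta:\cX^n\to\mathbb R^d}\E_\mu\Bigl[\min_z\bigl\{c(X^n,z)+\langle\theta(z),v(X^n)\rangle\bigr\}\Bigr].
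\end{equation}

Fix $\theta$ and $\eta>0$. Let $B_z$ be the closed ball with center $\theta(z)$ and radius $\eta$. Let $\pi$ be the mixture of the uniform distributions on these balls with weights $P(z)$. Apply Lemma~\ref{lem:yy} to $\pi$, and put
\[
A_j\teq\{z:B_z\cap\mathcal C_j\ne\emptyset\}.
\]
Then $P(A_j)\ge\pi(\mathcal C_j)=2^{-d}$.

For each $x$, the set $\{u:\langle u-t,v(x)\rangle\le0\}$ is either a closed half-space containing $t$ or the whole space. Hence it contains some $\mathcal C_j$. Every $z$ in the corresponding set $A_j$ satisfies $\langle\theta(z),v(x)\rangle\le\langle t,v(x)\rangle+\eta|v(x)|$. Restricting the minimum to this set gives
\[
\min_z\bigl\{c(x,z)+\langle\theta(z),v(x)\rangle\bigr\}\le\max_j\min_{z\in A_j}c(x,z)+\langle t,v(x)\rangle+\eta|v(x)|.
\]
The point $t$ does not depend on $x$, so the middle term has mean zero under $\mu$. Taking expectations and letting $\eta\to0$ bounds \eqref{eq:dual} as claimed.
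\end{proof}

Let $\dT(\mu,\nu)$ be the minimum expected Hamming distance over all couplings of $\mu$ and $\nu$. It is a metric. By Kantorovich duality, it equals the maximum of $\E_\mu[f]-\E_\nu[f]$ over Lipschitz $f$. The next two lemmas are standard concentration arguments in the manner of \cite{Mar86}.

\begin{lem}\label{lem:conc}
Let $\lambda>0$, let $D(\mu\|P)<\infty$, and let $P(A_j)\ge2^{-d}$ for $j=1,\dots,2^d$. Put $f_j(x)\teq\min_{z\in A_j}\dH(x,z)$. Then
\begin{align}
\lambda\,\dT(\mu,P)&\le D(\mu\|P)+\Psi(\lambda),\label{eq:T1}\\
\lambda\,\E_\mu\bigl[\max_jf_j\bigr]&\le D(\mu\|P)+2d\log2+2\Psi(\lambda).\label{eq:far}
\end{align}
\end{lem}

\begin{proof}
Every function $g$ satisfies $\E_\mu[g]\le D(\mu\|P)+\log\E_P[e^g]$. Taking $g=\lambda(f-\E_P[f])$ with $f$ Lipschitz gives \eqref{eq:T1}. Both $f_j$ and $-f_j$ are Lipschitz, and $f_j$ vanishes on $A_j$. Hence
\[
2^{-d}\le\E_P[e^{-\lambda f_j}]\le e^{-\lambda\E_P[f_j]+\Psi(\lambda)},
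\qquad
\E_P[e^{\lambda f_j}]\le e^{\lambda\E_P[f_j]+\Psi(\lambda)}\le2^de^{2\Psi(\lambda)}.
\]
Summing over $j$, we get $\E_P[e^{\lambda\max_jf_j}]\le4^de^{2\Psi(\lambda)}$. Taking $g=\lambda\max_jf_j$ gives \eqref{eq:far}.
\end{proof}

\begin{lem}\label{lem:psi}
If $X_1,\dots,X_n$ are independent, then $\Psi(\lambda)\le\frac34W\lambda^2$ for $0<\lambda\le1$.
\end{lem}

\begin{proof}
Let $f$ be Lipschitz, and let $M_i=\E[f|X^i]-\E[f|X^{i-1}]$. Given $X^{i-1}$, independence yields $M_i=g(X_i)-\E[g(X_i)]$ for a function $g$ whose values differ by at most $1$. So $|M_i|\le1$. If $x_i^*$ is a most likely value of $X_i$, then
\[
\E[M_i^2|X^{i-1}]\le\E[(g(X_i)-g(x_i^*))^2]\le w_i.
\]
Since $e^u\le1+u+\frac34u^2$ for $|u|\le1$, we obtain $\E[e^{\lambda M_i}|X^{i-1}]\le e^{3\lambda^2w_i/4}$. Apply this for $i=n,\dots,1$ in turn.
\end{proof}

The following inequality is due to Marton \cite{Mar96}. We include its short proof.

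\begin{lem}\label{lem:convex}
Let $P$ be uniform on $\{-1,1\}^n$, and let $\mu$ be any distribution on this set. If $f:\mathbb R^n\to\mathbb R$ is convex and $|f(x)-f(z)|\le|x-z|$ for all $x,z\in\mathbb R^n$, then $\E_P[f]-\E_\mu[f]\le\sqrt{8D(\mu\|P)}$.
\end{lem}

\begin{proof}
Couple $X^n\sim P$ and $Z^n\sim\mu$ one coordinate at a time, each time by a maximal coupling. With $R_i=2\mu(X_i|Z^{i-1})$, we have $\Pr\{X_i\ne Z_i|X^n,Z^{i-1}\}=(1-R_i)^+$. Put $p_i=\Pr\{X_i\ne Z_i|X^n\}$. Jensen's inequality, the bound $((1-u)^+)^2\le2(u\log u-u+1)$ for $u\ge0$, and the chain rule give $\sum_i\E[p_i^2]\le2D(\mu\|P)$. If $g$ is a subgradient of $f$ at $X^n$, then $|g|\le1$ and
\[
\E[f(X^n)-f(Z^n)]\le\E[\langle g,X^n-Z^n\rangle]\le2\E\Bigl[\sum_i|g_i|p_i\Bigr]\le2\sqrt{2D(\mu\|P)}.\qedhere
\]
\end{proof}

The last lemma concerns the function $\Phi$.

\begin{lem}\label{lem:rho}
The ratio $\rho(\delta,r)\teq\Phi(\delta,r)/r$ extends continuously to $[0,1/2]\times[0,\log2]$. The extension satisfies $\rho(\delta,0)=(1-2\delta)^2$ and $\rho(0,r)=1$, and it is positive for $\delta<1/2$.
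\end{lem}

\begin{proof}
Write $\log2-h((1-u)/2)=u^2\chi(u)$, where $\chi$ is continuous and positive on $[0,1]$. The map $u\mapsto r=u^2\chi(u)$ is a homeomorphism from $[0,1]$ onto $[0,\log2]$. In terms of $u$, we have $\rho(\delta,r)=(1-2\delta)^2\chi((1-2\delta)u)/\chi(u)$, and all the claims follow.
\end{proof}

To prove Theorem~\ref{thm:leak}, we may pass to subsequences and assume that $\Gamma_n/n\to\delta\in[0,1/2)$ and $b_n/n\to r\in[0,\log2]$. By Lemma~\ref{lem:rho}, it then suffices to show that
\begin{equation}\label{eq:goal}
\Lambda_n(K_n,\Gamma_n)/b_n\to\rho(\delta,r).
\end{equation}

\subsection{Direct Parts}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $S$ attain $\kappa(Y)$. For each $s$ with $P_S(s)>0$, put $\mu_s\teq P_{X^n|S}(\cdot|s)$, so that $D(\mu_s\|P)=-\log P_S(s)$. On the support of $\mu_s$, the vectors
\[
v_s(x)\teq P_{Y|X^n}(\cdot|x)-P_{Y|S}(\cdot|s)
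\]
lie in a linear space of dimension $d_s$, and their mean under $\mu_s$ is zero.

The encoder computes $S=s$ and generates $Z^n$ from $X^n$ by Lemma~\ref{lem:key}, applied to $\mu_s$, $v_s$ and $c=\dH$. If $d_s=0$, it takes $Z^n=X^n$. Since $\E[v_s(X^n)|S=s,Z^n]=0$, we have
\begin{equation}\label{eq:stage1}
P_{Y|SZ^n}=P_{Y|S}.
\end{equation}
By \eqref{eq:far}, the conditional cost $a_s\teq\E[\dH(X^n,Z^n)|S=s]$ satisfies, for every $\lambda>0$,
\[
\lambda a_s\le-\log P_S(s)+2d_s\log2+2\Psi(\lambda).
\]

Next let $\nu_s\teq P_{Z^n|S}(\cdot|s)$. The encoder generates $\hat X^n$ from $(s,Z^n)$ by an optimal coupling of $\nu_s$ and $P$. Then $\hat X^n$ has distribution $P$ and is independent of $S$. By \eqref{eq:stage1}, we also have $P_{Y|S\hat X^n}=P_{Y|S}$. Therefore
\[
P_{Y|\hat X^n}(\cdot|z)=\sum_sP_S(s)P_{Y|S}(\cdot|s)=P_Y
\]
whenever $P(z)>0$, that is, $I(Y;\hat X^n)=0$.

The second step costs $\dT(\nu_s,P)\le a_s+\dT(\mu_s,P)$. Together with \eqref{eq:T1}, this gives
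\[
\lambda\E[\dH(X^n,\hat X^n)]\le\lambda\E[2a_S+\dT(\mu_S,P)]\le3H(S)+(4\log2)\E[d_S]+5\Psi(\lambda).
\]
As $4\log2<3$, the first claim follows.

Now let the symbols be independent, and write $\kappa=\kappa(Y)$. If $0<\kappa\le W$, take $\lambda=\sqrt{\kappa/W}$. Lemma~\ref{lem:psi} then bounds the cost by $(3+\frac{15}4)\sqrt{W\kappa}$. If $\kappa=0$, let $\lambda\to0$. If $\kappa>W$, output an independent copy of $X^n$, which costs at most $2W$. In each case \eqref{eq:seven} holds.
\end{proof}

The upper bound of Theorem~\ref{thm:main} follows from $C(Y,0)\le W$, \eqref{eq:kappa} and \eqref{eq:seven}, because $7\sqrt2<10$.

Near $K=n$, the bound \eqref{eq:seven} is trivial and a different encoder is needed. We use a discrete form of Eldan's stochastic localization \cite{Eld}. The idea of tilting only in directions that preserve a prescribed expectation is taken from Eldan, Koehler and Zeitouni \cite{EKZ}.

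\begin{proof}[Proof of the left inequality of Theorem~\ref{thm:threshold}]
Identify the bits with $\pm1$. We may assume that $d\teq K-1<n$, and we put $k\teq n-d$. Given a secret $Y$, let $v(x)\in\mathbb R^d$ consist of the first $d$ entries of $P_{Y|X^n}(\cdot|x)-P_Y$.

The encoder generates signs $\xi_1,\xi_2,\dots$ from $X^n$ as follows. Let $\mu_t$ be the conditional distribution of $X^n$ given $\xi_1,\dots,\xi_t$, with mean $\bar x_t$ and covariance matrix $\Sigma_t$. Initially $\mu_0=P$. If the $(d+1)$th largest eigenvalue of $\Sigma_t$ is at most $1/12$, the encoder stops. Otherwise it chooses, by a fixed rule, a unit vector $u$ in the span of the top $d+1$ eigenvectors such that
\begin{equation}\label{eq:orth}
\E_{\mu_t}[\langle u,X^n-\bar x_t\rangle\,v(X^n)]=0.
\end{equation}
Such a vector exists because \eqref{eq:orth} consists of $d$ homogeneous linear equations. With $\eta=1/(2\sqrt n)$, the encoder sets $\xi_{t+1}=\pm1$ with probability $\frac12(1\pm\eta\langle u,X^n-\bar x_t\rangle)$. Given the earlier signs, $\xi_{t+1}$ is uniform, and
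\[
\mu_{t+1}(x)=\bigl(1+\xi_{t+1}\eta\langle u,x-\bar x_t\rangle\bigr)\mu_t(x),
\qquad
\bar x_{t+1}=\bar x_t+\xi_{t+1}\eta\Sigma_tu.
\]
By \eqref{eq:orth}, $\E_{\mu_t}[v]=0$ at all times.

Put $s=\langle u,\Sigma_tu\rangle$, so that $s>1/12$. In one step, the conditional mean increase of $|\bar x_t|^2$ is $\eta^2|\Sigma_tu|^2\ge\eta^2s^2\ge\eta^2s/12$. This is at least $\eta^2/144$, while $|\bar x_t|^2\le n$. Hence the stopping time $\tau$ has finite mean. The conditional mean increase of $D(\mu_t\|P)$ equals the conditional mean of $D(\mu_{t+1}\|\mu_t)$, which is at most the $\chi^2$-divergence $\eta^2s$. Thus $|\bar x_t|^2-\frac1{12}D(\mu_t\|P)$, stopped at $\tau$, is a bounded submartingale that starts at $0$. Consequently,
\begin{equation}\label{eq:submart}
\E[|\bar x_\tau|^2]\ge\tfrac1{12}\E[D(\mu_\tau\|P)].
\end{equation}

We now bound $D(\mu_\tau\|P)$ from below for each realization of the signs. Let $\Pi$ be the orthogonal projection onto the span of the bottom $k$ eigenvectors of $\Sigma_\tau$, and let $f(x)=|\Pi(x-\bar x_\tau)|$. The stopping rule gives $\E_{\mu_\tau}[f]\le\sqrt{k/12}$. Under $P$, we have $\E_P[|\Pi X^n|^2]=k$ and
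\[
\E_P[|\Pi X^n|^4]=k^2+2\sum_{i\ne j}\Pi_{ij}^2\le k^2+2k\le3k^2.
\]
The symmetry of $P$ and H\"older's inequality therefore give $\E_P[f]\ge\E_P[|\Pi X^n|]\ge\sqrt{k/3}=2\sqrt{k/12}$. By Lemma~\ref{lem:convex}, $D(\mu_\tau\|P)\ge k/96$.

Finally, the encoder outputs the signs of the entries of $\bar x_\tau$, taking $+1$ for a zero entry. Since $\E_{\mu_\tau}[v]=0$, the string $(\xi_1,\dots,\xi_\tau)$ is independent of $Y$, and so is the output. By \eqref{eq:submart}, the cost is
\[
\frac12\E\Bigl[\sum_i(1-|\bar x_{\tau,i}|)\Bigr]\le\frac{n-\E[|\bar x_\tau|^2]}2\le\frac n2-\frac k{2304}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:goal}]
We omit the subscript $n$ and take $n$ large enough that $b\ge1$ and $\Gamma<n/2$. Put $M\teq1+\lfloor\Gamma^2/(25nb)\rfloor$. Then $M\ge(1+\Gamma^2/n)/(50b)$. Given a secret $Y$, divide its values into at most $M$ groups, each of size at most $\lceil K/M\rceil\le51be^b$. Let $Y'$ be the group containing $Y$.

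Since $\kappa(Y')\le M-1$, Theorem~\ref{thm:general} gives an encoder whose output $Z^n$ is uniform and independent of $Y'$. Its cost is at most $7\sqrt{n(M-1)/2}\le\Gamma/\sqrt b$. Moreover,
\[
I(Y;Z^n)=I(Y;Z^n|Y')\le b'\teq\min\{b+\log(51b),\ n\log2\}.
\]
We have $b'/b\to1$, because $b\to\infty$ and $b\le n\log2$.

Now obtain $\hat X^n$ by flipping the bits of $Z^n$ independently with probability $\delta'\teq(1-b^{-1/2})\Gamma/n$. The total cost is at most $\Gamma$. Mrs.\ Gerber's lemma (\cite{WZ}; see also \cite[Section 2.1]{EK}) states that
\[
H(\hat X^n|Y)\ge nh\bigl(\delta'*h^{-1}(H(Z^n|Y)/n)\bigr).
\]
As $Z^n$ and $\hat X^n$ are uniform, it follows that $I(Y;\hat X^n)\le n\Phi(\delta',b'/n)=b'\rho(\delta',b'/n)$. This bound does not depend on $Y$. Since $\delta'\to\delta$, Lemma~\ref{lem:rho} gives $\limsup\Lambda_n/b_n\le\rho(\delta,r)$.
\end{proof}

\subsection{Converse Parts}
The hard secrets generalize Example~\ref{ex:sample}. Take $N=m\beta$ disjoint blocks of positions, indexed by $j\in\{1,\dots,m\}$ and $l\in\{1,\dots,\beta\}$. Let $T_{jl}$ be a bit determined by the symbols in block $(j,l)$. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $X^n$. Then
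\begin{equation}\label{eq:secret}
Y=(J,T_{J1},\dots,T_{J\beta})
\end{equation}
is an $(m2^\beta,m)$-secret. The encoder does not know $J$, so it has to protect all $N$ bits. Indeed, $J$ is independent of $(X^n,\hat X^n)$ for every encoder, and hence
\begin{equation}\label{eq:leak0}
I(Y;\hat X^n)=\frac1m\sum_jI(T_{j1},\dots,T_{j\beta};\hat X^n).
\end{equation}
If the symbols are independent, then so are the bits $T_{jl}$, and \eqref{eq:leak0} gives
\begin{equation}\label{eq:leak1}
I(Y;\hat X^n)\ge\frac\beta N\sum_{j,l}I(T_{jl};\hat X^n).
\end{equation}

We need one lemma to choose $m$ and $\beta$, and another to bound the cost in a single block.

\begin{lem}\label{lem:param}
For integers $K\ge2$, $1\le L\le K$ and $N_0\ge1$, there are positive integers $m$ and $\beta$ with
\[
m\le L,\quad m2^\beta\le K,\quad\tfrac12\min\{\ell/9,N_0\}\le m\beta\le N_0,\quad\beta\ge\min\{\tfrac13\log(eK/L),N_0\}.
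\]
\end{lem}

\begin{proof}
Let $m_0=\min\{L,\lfloor K/2\rfloor\}$ and $\beta_0=\lfloor\log_2(K/m_0)\rfloor\ge1$. Then $m_0\ge L/3$ and $\log(eK/L)\le1+(\beta_0+1)\log2\le3\beta_0$. Take $\beta=\min\{\beta_0,N_0\}$ and $m=\min\{m_0,\lfloor N_0/\beta\rfloor\}$. If $m=\lfloor N_0/\beta\rfloor$, then $m\beta\ge N_0/2$. Otherwise $m=m_0$ and $\beta=\beta_0$, so that $m\beta\ge\ell/9$. The other inequalities are immediate.
\end{proof}

\begin{lem}\label{lem:block}
Let $G$ be a function of $X^n$ with mean $0$ and variance $\sigma^2>0$. Let $T=\mathbf 1\{G>0\}$, and let $\hat G$ be a function of $\hat X^n$.
\begin{enumerate}
\item[(a)] If $I(T;\hat X^n)=0$, then $\E|G-\hat G|\ge\frac12\E|G|$.
\item[(b)] If $\E|G|\ge\sigma/3$ and $I(T;\hat X^n)\le1/2592$, then $\E|G-\hat G|\ge\sigma/24$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $q=\E[T]$. For every $\phi:\mathbb R\to\mathbb R$ with Lipschitz constant $1$,
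\begin{equation}\label{eq:test}
\E|G-\hat G|\ge\E[(T-q)\phi(G)]-\E[(T-q)\phi(\hat G)].
\end{equation}
Note that $\E[G^+]=\E[(-G)^+]=\frac12\E|G|$. For (a), take $\phi(u)=u$.

For (b), let $\phi$ truncate to $[-3\sigma,3\sigma]$. Since $\min\{u,3\sigma\}\ge u-u^2/(12\sigma)$, the first term on the right of \eqref{eq:test} is
\[
(1-q)\E[\min\{G^+,3\sigma\}]+q\E[\min\{(-G)^+,3\sigma\}]\ge\frac\sigma6-\frac\sigma{12}=\frac\sigma{12}.
\]
By Pinsker's inequality, the subtracted term is at most
\[
3\sigma\,\E\bigl|\Pr\{T=1|\hat X^n\}-q\bigr|\le3\sigma\sqrt{I(T;\hat X^n)/2}\le\frac\sigma{24}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound of Theorem~\ref{thm:main}]
For each $i$, there is a set $F_i\subseteq\cX$ such that the variance $u_i$ of $\mathbf 1\{X_i\in F_i\}$ is at least $2w_i/9$. Indeed, if $w_i\le2/3$, take a most likely symbol. Otherwise every symbol has probability less than $1/3$, and some set has probability in $[1/3,2/3]$. Put $U\teq\sum_iu_i\ge2W/9$ and $N_0\teq\max\{1,\lfloor2U\rfloor\}\ge U$. Take $m$ and $\beta$ from Lemma~\ref{lem:param}. Then
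\begin{equation}\label{eq:Nbeta}
N=m\beta\ge\tfrac1{18}\min\{\ell,W\},\qquad\beta\ge\tfrac29\min\{\log(eK/L),W\}.
\end{equation}

There are $N$ disjoint blocks, in each of which the sum of the $u_i$ is at least $\max\{U/(2N),2/9\}$. For $N=1$, take all positions and use $W\ge1$. For $N\ge2$, we have $U/(2N)\ge1/4\ge u_i$. Add positions to a block until its sum reaches $U/(2N)$. Each completed block has sum at most $U/N$, so $N$ blocks can be completed.

For a block $B$, let
\[
g_B(x)\teq\sum_{i\in B}\bigl(\mathbf 1\{x_i\in F_i\}-P_{X_i}(F_i)\bigr).
\]
The RV $G=g_B(X^n)$ has variance $\sigma^2\ge2/9$, so $\E[G^4]\le3\sigma^4+\sigma^2\le9\sigma^4$. H\"older's inequality gives $\E|G|\ge\sigma^3/\sqrt{\E[G^4]}\ge\sigma/3$.

Use the bits $\mathbf 1\{g_B(X^n)>0\}$ in \eqref{eq:secret}. This gives a $(K,L)$-secret $Y$. Consider any encoder with $I(Y;\hat X^n)\le\epsilon$. By \eqref{eq:leak1} and \eqref{eq:Nbeta}, the average of $I(T_{jl};\hat X^n)$ over the blocks is at most $\epsilon/\beta<1/5184$. Hence Lemma~\ref{lem:block}(b) applies to at least half of the blocks. As the blocks are disjoint,
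\[
\E[\dH(X^n,\hat X^n)]\ge\sum_B\E|g_B(X^n)-g_B(\hat X^n)|\ge\frac N2\cdot\frac1{24}\sqrt{\frac U{2N}}\ge\frac{\sqrt{NW}}{144}.
\]
The claim follows from \eqref{eq:Nbeta} and $144\sqrt{18}<10^3$.
\end{proof}

\begin{proof}[Proof of the remaining claims of Theorem~\ref{thm:threshold}]
Identify the bits with $\pm1$, and let $d=\min\{K-1,n\}$. Define $Y$ on $\{0,1,\dots,d\}$ by $P_{Y|X^n}(i|x)=(1+x_i)/(2d)$ for $1\le i\le d$, with the remaining probability on $0$. Zero leakage forces $\E[X_i|\hat X^n]=0$ for $i\le d$. Each of these $d$ symbols is then overwritten with probability $1/2$, so $C(Y,0)\ge d/2$. This is the right inequality. If $K\ge n+1$, it shows that the all-zero pattern is optimal for this secret. If $K\le n$, the left inequality shows that it is optimal for no secret.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:goal}]
We again omit the subscript $n$ and take $n$ large.

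\emph{Case $\delta=0$.} Put $\beta=\lfloor b/\log2\rfloor\le n$ and $m=\min\{\lfloor1+\Gamma^2/n\rfloor,\lfloor n/\beta\rfloor\}$. Then $m2^\beta\le K$. The number $N=m\beta$ satisfies $\frac12\min\{\beta\Gamma^2/n,n\}\le N\le n$. Since $\beta\to\infty$ and $\Gamma/n\to0$, we have $\Gamma^2/(nN)\to0$.

Let $a\ge n/(3N)$ be the largest odd integer not exceeding $n/N$. Take $N$ blocks of length $a$, and let the $T_{jl}$ in \eqref{eq:secret} be their majority bits. The number of flips needed to change the majority of a block is a positive integer. It takes each value with probability at most $2\binom a{\lfloor a/2\rfloor}2^{-a}\le2/\sqrt a$.

For an encoder of cost at most $\Gamma$, let $p$ be the probability that the majority changes, averaged over the blocks. By Markov's inequality,
\[
p\le\inf_{t>0}\Bigl\{\frac{2t}{\sqrt a}+\frac\Gamma{Nt}\Bigr\}=\Bigl(\frac{8\Gamma}{N\sqrt a}\Bigr)^{1/2}\to0,
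\]
because $N\sqrt a\ge\sqrt{nN/3}$. Now \eqref{eq:leak1}, Fano's inequality and the concavity of $h$ give
\[
I(Y;\hat X^n)\ge\beta(\log2-h(p))=(1-o(1))b.
\]
This suffices, since $\rho(0,r)=1$.

\emph{Case $\delta>0$.} Here $K\ge e^b\delta^2n/2$ for large $n$. Fix $R>0$ with $r\le R\le\log2$, and fix $q$ with $h^{-1}(\log2-R)<q<1/2$. By the rate-distortion theorem, there are a length $a$ and a mapping $Q:\{0,1\}^a\to\{0,1\}^a$ with at most $e^{aR}$ values that changes, on average, a fraction $q'\le q$ of the bits of a uniform input.

We randomize $Q$ by the usual device of dithering. Let $\Omega$ be a random bijection of $\{0,1\}^a$ that applies a uniform cyclic shift and then adds an independent uniform word modulo $2$. It takes at most $a2^a$ values. For a fixed word $w$, the word $\Omega w$ is uniform and independent of the shift. Hence the error pattern $w\oplus\Omega^{-1}Q(\Omega w)$ has a distribution that does not depend on $w$, and each of its bits equals $1$ with probability $q'$.

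Split $X^n$ into $N=\lfloor n/a\rfloor$ blocks $X_{(1)},\dots,X_{(N)}$ of length $a$, ignoring any remainder. Let $J$ be uniform on $\{1,\dots,N\}$, with $J$, $\Omega$ and $X^n$ independent. Using the same $\Omega$ in every block, put $V_j=\Omega^{-1}Q(\Omega X_{(j)})$ and
\[
Y=(\Omega,J,V_{J+1},\dots,V_{J+\beta}),\qquad
\beta=\min\Bigl\{N,\Bigl\lfloor\frac{b-\log(2^{a+1}/\delta^2)}{aR}\Bigr\rfloor\Bigr\},
\]
where the indices are taken modulo $N$. Then $Y$ takes at most $a2^aNe^{aR\beta}\le e^b\delta^2n/2\le K$ values. Also $a\beta/b\to1/R$, because $R\ge r$.

Consider any encoder of cost at most $\Gamma$, and let $\delta_j$ be the expected fraction of overwritten symbols in block $j$. The pair $(\Omega,J)$ is independent of $(X^n,\hat X^n)$, and the $V_j$ are independent given $\Omega$. Therefore
\[
I(Y;\hat X^n)\ge\frac\beta N\sum_jI(V_j;\hat X^n|\Omega)\ge\frac\beta N\sum_jI(V_j;\hat X^n).
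\]
For each $j$, the pattern $V_j\oplus X_{(j)}$ is independent of $(X^n,\hat X^n)$. So $V_j$ is uniform, and it differs from the $j$th output block in an expected fraction $q'*\delta_j$ of the positions. It follows that $I(V_j;\hat X^n)\ge a(\log2-h(q'*\delta_j))$.

The average of the $\delta_j$ is at most $\Gamma/(aN)$, which tends to $\delta<1/2$. By the concavity of $h$ and its monotonicity on $[0,1/2]$,
\[
\liminf_{n\to\infty}\frac{\Lambda_n}{b_n}\ge\frac{\log2-h(q*\delta)}R.
\]
Letting $q\downarrow h^{-1}(\log2-R)$ gives the lower bound $\rho(\delta,R)$. If $r>0$, take $R=r$. If $r=0$, let $R\downarrow0$ and use Lemma~\ref{lem:rho}. This completes the proof of Theorem~\ref{thm:leak}.
\end{proof}

\section{Conclusion}\label{sec:concl}
We studied the erasure of a secret that depends on the stored sequence in an arbitrary way. For independent symbols with $W\ge1$, and for stationary, irreducible and aperiodic Markov sources, we determined the order of the max--min cost for all $K$ and $L$. For uniform bits, we found the exact number of values at which a repeated symbol can become optimal. For the same source, we found the leading term of the max--min leakage in the range of Theorem~\ref{thm:leak}.

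Two questions remain. First, the constants in Theorems~\ref{thm:main} and~\ref{thm:threshold} are not optimized, and we do not know the sharp ones. Second, the encoder of Theorem~\ref{thm:general} is obtained from linear programs of exponential size. We do not know whether exact erasure at the same cost is possible in polynomial time.

\appendix
\section{Proof of Corollary~\ref{cor:markov}}
For the upper bound, run two copies of the chain from any two states, independently until they meet and together afterwards. The chain is finite, irreducible and aperiodic, so the expected number of positions at which the copies differ is at most a constant $c_0$. Let $f$ be Lipschitz. By this coupling, given $X^{i-1}$, the possible values of $\E[f|X^i]$ differ by at most $c_0$. Hoeffding's lemma then gives $\Psi(\lambda)\le nc_0^2\lambda^2/8$. Theorem~\ref{thm:general} and \eqref{eq:kappa} yield $\Delta(K,L,0)\le c_0\sqrt{15n\ell}$. The cost is also at most $n$.

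For the lower bound, fix a state, and let $G_k$ be the centered number of visits to it in $k$ consecutive positions. The return time to this state is not constant. Indeed, a constant return time would equal the period, which is $1$, and the state would then be absorbing. By the central limit theorem for recurrent events \cite[Section XIII.6]{Fel}, $G_k/\sqrt k$ converges in distribution to a normal RV with positive variance. Hence $\liminf_k\E|G_k|/\sqrt k>0$. No $G_k$ vanishes almost surely, since otherwise $G_{jk}$ would vanish for every $j$ by stationarity. Thus there is $\alpha>0$ such that $\E|G_k|\ge\alpha\sqrt k$ for all $k\ge1$.

Apply Lemma~\ref{lem:param} with $N_0=n$, and take $N=m\beta\ge\min\{\ell,n\}/18$ disjoint intervals of length $\lfloor n/N\rfloor\ge n/(2N)$. In \eqref{eq:secret}, let $T_{jl}$ indicate that the centered number of visits in interval $(j,l)$ is positive. By \eqref{eq:leak0}, zero leakage makes every $T_{jl}$ independent of $\hat X^n$. Summing Lemma~\ref{lem:block}(a) over the intervals gives
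\[
C(Y,0)\ge\frac{N\alpha}2\sqrt{\frac n{2N}}\ge\frac\alpha{12}\min\bigl\{n,\sqrt{n\ell}\bigr\},
\]
which proves the corollary. \qed

\end{document}
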